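# Difference-in-differences estimation of spillover effects in large clusters: a sharp threshold for the number of periods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study difference-in-differences (DID) estimation of spillover effects under cluster incremental propensity score (CIPS) policies when clusters are large, no exposure mapping is known, and no cluster remains untreated. With two periods, consistent estimation needs a number of clusters $M$ that is exponential in the cluster size $n$. We show that gradual adoption removes this dependence on $n$ if the spillover function is stable over calendar time. For logistic rollouts with bounded influence and weakly dependent outcomes, we find the exact limit of the minimax risk for every adoption schedule. Consistency becomes possible at $T^*=\ell\sqrt{n/(8\log M)}$ periods, where $\ell$ is the Fisher length of the CIPS path. With $\kappa T^*$ periods, $\kappa>1$, the optimal rate is $M^{-(1-\kappa^{-2})/2+o(1)}$. With $\sqrt n$ periods it is $M^{-1/2}$, uniformly in $n$. A chained estimator retains the last rate, and gives valid confidence intervals, with covariates, dynamic spillovers and estimated propensity scores.

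## 1 Introduction

A DID study of spillovers must learn how outcomes would have moved had nobody nearby been treated. For households this is feasible, because many households contain no treated member. Villages, school districts and labor markets are different. Once a program is available everywhere, each has adopters, and their treated shares are nearly equal. The spillover is then almost common to all clusters and is absorbed by the time effect. Macroeconomists know this as the missing intercept problem (Wolf, 2023).

Li and Matsushita (2026) develop the efficiency theory of DID under partial interference. They use no exposure mapping and index their effects by the CIPS policy of Lee et al. (2025). Their influence function for the spillover effect divides by the probability that no peer is treated, which is exponentially small in the cluster size. They keep that size bounded and leave staggered adoption to future work.

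We show that staggered adoption is what allows the size bound to be removed. In any period, chance puts some clusters slightly ahead of the rollout and others slightly behind. Comparing them cancels the time effect and reveals a short segment of the policy curve. If the segments from successive periods meet, they add up to the whole spillover effect.

The paper has three contributions. First, we represent the spillover effect as a chain of within-period contrasts. The only additional identifying assumption is that the spillover function does not change with calendar time. Without such a restriction, extra periods do not help.

Second, we determine how many periods are needed. For logistic rollouts, each period reveals a window of the policy curve of radius $\sqrt{2\log M/n}$ in the Fisher metric. The minimax error converges to the influence bound times the share of units who adopt outside these windows (Theorem 1). This yields a sharp threshold for consistency. We also find the optimal exponent above the threshold and the parametric rate at $\sqrt n$ periods (Theorem 2). The last result holds even when $M$ is far smaller than $n$.

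Third, we give an estimator and confidence intervals for covariate-dependent rollouts with estimated propensity scores (Theorem 3). Spillovers may depend on how long each peer has been treated. No outcome regression or network data are needed.

Two literatures are relevant. The first studies policy effects under interference (Hudgens and Halloran, 2008). The efficiency results of Park and Kang (2022) and Lee et al. (2025) assume bounded clusters, and the latter builds on the incremental interventions of Kennedy (2019). Hu et al. (2022) and Viviano and Rudder (2026) study the local slope of a policy curve, and Loomba and Eckles (2026) study off-policy estimation in networks. Cortez et al. (2022) introduced the idea that a rollout can substitute for knowledge of the network, using polynomial extrapolation in a model without time effects. Boyarsky et al. (2023) allow time effects in a linear model with known exposure features.

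The second literature studies DID with spillovers. Xu (2023) and Tagawa (2026) work with exposure mappings, Sato and Sugasawa (2026) condition on neighborhood treatment vectors, and Huber (2026) avoids clean controls by extrapolating pre-treatment trends. To our knowledge, neither literature has a threshold for the number of periods, or a rate free of cluster size, in the setting considered here.

Our construction borrows from Monte Carlo methods. Joining distant distributions through overlapping intermediate ones is the idea of bridge and path sampling, where spacing by Fisher information also arises (Bennett, 1976; Gelman and Meng, 1998). Schedules of square-root length appear in annealing (Štefankovič et al., 2009). The window radius reflects the sample size that importance sampling requires (Chatterjee and Diaconis, 2018).

Section 2 gives the set-up and Section 3 the identification result. Section 4 contains the minimax theory and the estimator. Section 5 illustrates the magnitudes and Section 6 concludes. Notation and proofs are in Appendices A and B.

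## 2 Set-up

### 2.1 Data structure

We observe $M$ independent and identically distributed clusters of size $n\ge2$ in periods $t=0,\dots,T$. Both $n$ and $T$ may grow with $M$. The cluster index $i$ is omitted when possible.

A cluster has covariates $X$. Unit $j$ adopts in period $G_j\in\{1,\dots,T,\infty\}$ and has outcomes $Y_{jt}$. Put
$$A_{jt}=1\{G_j\le t\},\qquad S_t=\sum_jA_{jt},\qquad \Delta Y_{jt}=Y_{jt}-Y_{j0},\qquad q_{jt}(X)=P(A_{jt}=1\mid X).$$

### 2.2 Potential outcomes and the CIPS policy

Let $Y_{jt}(g)$ be the potential outcome under the vector of adoption dates $g$, and let $Y_{jt}(\boldsymbol\infty)$ be the outcome when nobody adopts. We attach a state $H_{jt}$ to each unit, in one of two ways:

- *Static:* $H_{jt}=A_{jt}$.
- *Dynamic:* $H_{jt}=(t+1-G_j)_+$, the number of periods under treatment.

In both cases $H_{jt}=0$ exactly when the unit is untreated. The full ordered peer vector $H_{-j,t}$ is retained. Write $\mu_{jt}(\cdot\mid X)$ and $\mu_t(\cdot\mid X)$ for the conditional laws of $H_{jt}$ and of the vector $H_t$.

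A *policy* $\nu(\cdot\mid X)$ is a law for the state vector with $\nu(H_j=0\mid X)>0$ for all $j$. The CIPS policy $\pi_\delta$ is the product law with marginals proportional to $\delta^{1\{h\ne0\}}\mu_{jT}(h\mid X)$. It multiplies each unit's final odds of treatment by $\delta$. Thus $\pi_1$ is the factual allocation and $\pi_0$ treats nobody.

### 2.3 The causal estimand

The conditional spillover effect on the treated is
$$\theta_{jt}(h,X)=E\big[Y_{jt}(\infty,G_{-j})-Y_{jt}(\boldsymbol\infty)\mid A_{jt}=1,\ H_{-j,t}=h,\ X\big].$$
Let $\theta_j=\theta_{jT}$ and $\omega_j(X)=q_{jT}(X)/P(A_{jT}=1)$. The spillover effect of a policy is
$$\tau(\nu)=\frac1n\sum_{j=1}^nE\Big[\omega_j(X)\,E_\nu\{\theta_j(H_{-j},X)\mid H_j=0,X\}\Big].\tag{1}$$
For product policies the conditioning on $H_j=0$ has no effect. With the static state, $\tau(\pi_\delta)$ is exactly the parameter $\tau^{SATT}(\delta)$ of Li and Matsushita (2026), computed from periods $0$ and $T$.

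### 2.4 Relation to the literature

The closest approaches differ in what they restrict and in the variation they use.

| Study | Cluster size | Spillover restriction | Time effects | Variation used |
|---|---|---|---|---|
| Li and Matsushita (2026) | Bounded | None | Allowed | Wholly untreated clusters |
| Cortez et al. (2022) | One large population | Stable, known polynomial degree | Absent | Rollout over time |
| Viviano and Rudder (2026) | Large | Stable, smooth policy curve | Allowed | Designed perturbations |
| This paper (Theorems 1–2) | Unbounded | Stable, bounded total influence | Allowed | Chance differences in adoption |

## 3 Identification

**Assumption 1 (DID conditions).** Outcomes are integrable, and the following hold for all $j$ and $t$.

1. *(Consistency and no anticipation)* $Y_{jt}=Y_{jt}(G)$. Moreover, $Y_{jt}(g)$ is unchanged when entries of $g$ exceeding $t$ are replaced by $\infty$.
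2. *(Adoption)* Given $X$, the dates $G_1,\dots,G_n$ are independent, and each possible date has positive probability.
3. *(Parallel trends)* For $t\ge1$, the mean $E[Y_{jt}(\infty,G_{-j})-Y_{j0}\mid A_{jt}=a,H_{-j,t}=h,X]$ does not depend on $a$. The mean $E[Y_{jt}(\boldsymbol\infty)-Y_{j0}\mid A_{jt}=1,H_{-j,t}=h,X]$ does not depend on $h$, and is denoted $\lambda_{jt}(X)$.

For $T=1$, the third condition is equivalent to CPT-S1 and CPT-S2 of Li and Matsushita (2026).

**Assumption 2 (Stable spillovers).** $\theta_{jt}(h,X)=\theta_j(h,X)$ for every $t\ge1$ and every $h$ in the support of $H_{-j,t}$.

Assumption 2 is vacuous when $T=1$. It restricts neither direct effects nor the shape of $\theta_j$. With the dynamic state, spillovers may build up or fade with time since adoption.

For a policy $\nu\ll\mu_t$, define
$$W_t(\nu)=\frac{\nu(H_t\mid X)}{\mu_t(H_t\mid X)},\qquad D_t(\nu)=\frac1n\sum_j\frac{\omega_j(X)(1-A_{jt})\Delta Y_{jt}}{\nu(H_j=0\mid X)},\qquad \psi_t(\nu)=E[W_t(\nu)D_t(\nu)].$$
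We consider only policies for which these expectations and (1) converge absolutely. A *chain* of length $J\le T$ is a sequence of policies $\nu_1=\pi_0,\nu_2,\dots,\nu_{J+1}$ with $\nu_t,\nu_{t+1}\ll\mu_t$ for $t\le J$.

**Proposition 1 (Chained identification).** Under Assumptions 1 and 2,
$$\psi_t(\nu')-\psi_t(\nu)=\tau(\nu')-\tau(\nu)\qquad\text{whenever }\nu,\nu'\ll\mu_t.$$
Hence every chain satisfies
$$\tau(\nu_{J+1})=\sum_{t=1}^J\{\psi_t(\nu_{t+1})-\psi_t(\nu_t)\}.\tag{2}$$

The two-period formula is the chain of length one. A longer chain replaces one exponentially large weight by many moderate ones. Wholly untreated clusters are needed only in the first period, when adoption has barely begun.

**Example 1 (An unobserved network).** Suppose that, structurally,
$$Y_{jt}=\alpha_j+\lambda_{jt}(X)+\beta_{jt}A_{jt}+f_j(H_{-j,t},X,Z)+u_{jt},$$
with $\lambda_{j0}=0$, $f_j(0,X,Z)=0$ and $E[u_{jt}\mid G,X]=0$. Let $Z$ be an unobserved network that is independent of $G$ given $X$. The unit effects $\alpha_j$ and direct effects $\beta_{jt}$ may be arbitrarily correlated with adoption. Parallel trends and Assumption 2 then hold, with $\theta_j(h,X)=E[f_j(h,X,Z)\mid X]$. The functions $f_j$ may contain thresholds and interactions of every order.

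## 4 Minimax theory

Our exact results concern *logistic rollouts*. Here the state is static and there are no random covariates. Units have known final propensities $q_j\in[c,1-c]$, which may all differ. For a known *schedule* $0=\delta_0<\delta_1<\dots<\delta_T=1$,
$$q_{jt}=q_{j,\delta_t},\qquad q_{j,\delta}=\frac{\delta q_j}{\delta q_j+1-q_j}.$$
The log odds of having adopted are thus additive in a unit effect and a period effect, and the rollout moves along the CIPS path. Define
$$\bar q(\delta)=\frac1n\sum_jq_{j,\delta},\qquad v(\delta)=\frac1n\sum_jq_{j,\delta}(1-q_{j,\delta}),\qquad \ell(\delta)=\int_0^\delta\frac{\sqrt{v(u)}}{u}\,du.$$
Then $\ell=\ell(1)$ is the Fisher length of the path divided by $\sqrt n$. If all $q_j=q$, then $\ell=2\arcsin\sqrt q$.

Fix $B\ge L>0$ and $\sigma>0$. Let $\mathcal P$ contain the laws with the given rollout that satisfy Assumptions 1 and 2 and the following three conditions.

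- **(P1)** For every $k$, $\sum_{j\ne k}I_{jk}\le L$, where $I_{jk}$ is the largest change in $\theta_j$ caused by switching the treatment of $k$.
- **(P2)** $|E[\Delta Y_{jt}\mid A_t]|\le B$.
- **(P3)** The covariance matrix of $(\Delta Y_{jt})_{j\le n}$ given $A_t$ has operator norm at most $\sigma^2$.

Condition (P1) bounds the total effect of one unit on all others, in the spirit of the influence parameter of Cortez et al. (2022). It allows both sparse networks and market-wide interactions. Define the minimax risk
$$R(\delta)=\inf_{\hat\tau}\sup_{P\in\mathcal P}E_P|\hat\tau-\tau(\pi_\delta)|.$$

Let $\rho=\sqrt{2\log M/n}$. The *uncovered share* is
$$U(\delta)=\int_0^\delta1\Big\{\min_{0\le t\le T}|\ell(u)-\ell(\delta_t)|>\rho\Big\}\,d\bar q(u).$$

**Theorem 1 (Exact minimax risk).** Fix $c,L,B,\sigma$, and let $M\to\infty$ and $n/\log M\to\infty$. Then
$$R(\delta)=L\,U(\delta)+o(1),$$
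uniformly over $T$, the schedule, the propensities $q_j$ and $\delta\in(0,1]$.

For $T=1$, or any bounded $T$, the risk is $L\bar q(\delta)+o(1)$. The estimator that ignores the data and reports zero attains this. A short panel is therefore uninformative in the minimax sense unless $M$ is exponential in $n$.

Let $R^*_T$ be the infimum of $R(1)$ over schedules with $T$ periods, and put
$$T^*=\frac{\ell}{2\rho}=\ell\sqrt{\frac{n}{8\log M}}.$$

**Theorem 2 (The number of periods).** Parts (i) and (ii) hold under the conditions of Theorem 1.

(i) $R_T^*\to0$ if and only if $\liminf T/T^*\ge1$.

(ii) If $T/T^*\to\kappa\in(1,\infty)$, then
$$R_T^*=M^{-\frac12(1-\kappa^{-2})+o(1)}.$$

(iii) There is $C=C(c,L,B)$ such that, for all $n\ge2$, $M\ge1$, $\sigma>0$ and $T\ge\sqrt n$,
$$C^{-1}\min\{1,\sigma/\sqrt M\}\le R_T^*\le C(1+\sigma)/\sqrt M.$$
The lower bound holds for every $T$. The upper bound is attained with $\lceil\sqrt n\rceil$ periods equally spaced in $\ell(\cdot)$.

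For fixed $\sigma$, part (iii) gives the parametric rate with no dependence on cluster size. Shocks common to a whole cluster correspond to $\sigma\asymp\sqrt n$. The optimal rate is then $\min\{1,\sqrt{n/M}\}$, so $M\gg n$ clusters suffice.

**Remark 1 (The role of stability).** Drop Assumption 2 and impose (P1) on each $\theta_{jt}$. Under the conditions of Theorem 1, the risk is then $L\bar q(\delta)+o(1)$ for every $T$. Small violations, however, are not amplified by the cluster size. If $\tau_t$ denotes (1) with $\theta_{jt}$ in place of $\theta_j$, the right side of (2) equals
$$\tau_J(\nu_{J+1})-\sum_{t=2}^J\{\tau_t(\nu_t)-\tau_{t-1}(\nu_t)\}.$$
The bias is thus the accumulated drift of the spillover function.

### 4.1 Estimation and asymptotic properties

We now allow covariates, either choice of state, and non-logistic adoption. Let $X=(X_1,\dots,X_n)$, with the pairs $(X_j,G_j)$ independent across units. Outcomes may depend on all of $X$. Take a chain of product policies whose $j$th factors $\nu_{jt}$ depend on $X$ only through $X_j$. Define
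$$w^-_{jt}=\frac{\nu_{jt}(H_{jt}\mid X_j)}{\mu_{jt}(H_{jt}\mid X_j)},\qquad w^+_{jt}=\frac{\nu_{j,t+1}(H_{jt}\mid X_j)}{\mu_{jt}(H_{jt}\mid X_j)},\qquad b_{jt}=\frac{\omega_j}{1-q_{jt}}.$$

Let $\hat w^\pm_{jt}$ and $\hat b_{jt}$ be nonnegative estimates with the same arguments. They are fitted on an independent sample, on which we condition throughout. Put
$$\hat W_t^\pm=\prod_j\hat w^\pm_{jt},\qquad \hat D_t^\pm=\frac1n\sum_{j:A_{jt}=0}\frac{\hat b_{jt}\,\Delta Y_{jt}}{\hat w_{jt}^\pm},\qquad \Omega_{it}^\pm=\frac{\hat W^\pm_{it}}{M^{-1}\sum_{i'}\hat W^\pm_{i't}},$$
with $\Omega_{it}^\pm=1$ if the denominator vanishes. The estimator is
$$\hat\tau=\sum_{t=1}^J(\hat\psi_t^+-\hat\psi_t^-),\qquad \hat\psi_t^\pm=\frac1M\sum_i\Omega_{it}^\pm\hat D_{it}^\pm.$$
Its variance estimator is $\hat V=M^{-1}\sum_i\hat\Phi_i^2$, where
$$\hat\Phi_i=\sum_{t=1}^J\big\{\Omega_{it}^+(\hat D_{it}^+-\hat\psi_t^+)-\Omega_{it}^-(\hat D_{it}^--\hat\psi_t^-)\big\}.$$
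Let $\Phi_i$ be the same expression with every average over clusters replaced by its expectation.

**Assumption 3.** For a constant $K$ and numbers $s\ge n^{-1/2}$ and $\varepsilon\le1/2$, the following hold for all $t\le J$ and both signs.

1. *(Gradual adoption)* $\sum_jE(w_{jt}^\pm-1)^2\le K$. Also $w^\pm_{jt}\le K$ and $b_{jt}\le K$, and $w_{jt}^\pm\ge1/K$ when $A_{jt}=0$.
2. *(Moments)* $E[\Delta Y_{jt}^2\mid H_t,X]\le K$. For all functions $|\beta_j|\le1$, the average $n^{-1}\sum_j\beta_j(X_j)(1-A_{jt})\Delta Y_{jt}$ is within $s$ of its mean in $L_8$.
3. *(Nuisance estimation)* The estimates satisfy the pointwise bounds in part 1. Moreover, $|\hat b_{jt}-b_{jt}|\le\varepsilon$ and $\sum_jE(\hat w_{jt}^\pm-w_{jt}^\pm)^2\le\varepsilon^2$.

**Theorem 3 (Risk and asymptotic normality).** Under Assumptions 1–3, there is $C=C(K)$ such that
$$E|\hat\tau-\tau(\nu_{J+1})|\le CJs\,(M^{-1/2}+\varepsilon).$$
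Suppose also that $K$ is fixed, $M\to\infty$, $\sqrt M\varepsilon\to0$, and $\operatorname{Var}(\Phi_i)/(Js)^2$ is bounded away from zero. Then, however fast $n$ and $J$ grow,
$$\frac{\hat\tau-\tau(\nu_{J+1})}{\sqrt{\hat V/M}}\xrightarrow{d}\mathcal N(0,1).$$

The next result shows that about $\sqrt n$ periods suffice for adoption curves that start slowly.

**Proposition 2 (Gradual adoption).** Let $T\ge\sqrt n$ and $q_{jT}\le1-1/K_0$. Suppose
$$p_{jt}:=P(G_j=t\mid X_j)=t^dT^{-d-1}\gamma_{jt}(X_j),\qquad 1/K_0\le\gamma_{jt}\le K_0.$$
For the static state assume $d\ge1$. For the dynamic state assume $d>1$ and $|\gamma_{j,t+1}-\gamma_{jt}|\le K_0/T$. Then the chain $\nu_t=\mu_{t-1}$, $t\le T+1$, ends at $\pi_1$ and satisfies Assumption 3.1 with $K=K(K_0,d)$.

For the static state, the chain may instead stop at any period $J$ and end at any product policy whose propensities are functions of $X_j$ lying in $[q_{j,J-1},q_{jJ}]$.

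The last statement covers every $\pi_\delta$ with $\delta\le1$ in a covariate-dependent logistic rollout with $\delta_t=(t/T)^2$.

**Remark 2 (The sizes of $s$ and $\varepsilon$).** Suppose the $\Delta Y_{jt}$ are bounded functions of independent unit-level vectors that include $(X_k,G_k)$. If each vector has bounded total influence on the outcomes, as in (P1), McDiarmid's inequality gives $s=O(n^{-1/2})$. With $J\asymp\sqrt n$, the risk is then $O(M^{-1/2}+\varepsilon)$.

For the static chain $\nu_t=\mu_{t-1}$, we have $w^+_{jt}=1$, and $w^-_{jt}-1$ equals $-p_{jt}/q_{jt}$ or $p_{jt}/(1-q_{jt})$. If the probabilities in these expressions and in $b_{jt}$ are estimated with small relative error $\varepsilon_0$, then $\varepsilon\le C\varepsilon_0$. No factor of $n$ appears, although each weight is a product of $n$ estimated terms. A parametric adoption model pooled over $nM$ units will typically give $\varepsilon_0=o_p(M^{-1/2})$ as $n\to\infty$.

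## 5 Numerical illustration

The table evaluates our formulas at $M=100$ and a common final take-up of $0.7$, close to the take-up in the pension study of Li and Matsushita (2026). The second column is $0.3^{-n}$, the expected number of clusters sampled to find one without adopters.

| $n$ | Clusters per untreated cluster | Threshold $T^*$ | Periods in Theorem 2(iii) |
|---|---|---|---|
| 100 | $2\times10^{52}$ | 3.3 | 10 |
| 1,000 | $8\times10^{522}$ | 10.3 | 32 |
| 10,000 | $6\times10^{5228}$ | 32.7 | 100 |

These are not simulation results. The remainder in the proof of Theorem 1 vanishes slowly, so $T^*$ is only a guide to magnitude at this $M$.

## 6 Discussion

In large clusters, the feasibility of DID for spillovers depends on how often outcomes are recorded during the rollout. Under stable spillovers, the required number of periods grows like the square root of the cluster size. Additional clusters reduce that number only through $\sqrt{\log M}$. Equal spacing in the Fisher metric also calls for the closest measurements, in terms of take-up, just after launch.

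The results have limits. The exact constants are proved for logistic rollouts, and Theorem 3 makes no claim of an efficient variance. Adoption is conditionally independent, which excludes contagion in take-up. Stability can fail if early adopters generate different spillovers from late adopters with the same covariates. Finally, the lower bounds concern a fixed schedule shared by all clusters and impose no smoothness beyond (P1). Randomized schedules, cluster-specific schedules or smoother policy curves may require fewer periods.

## Appendix A. Notation

| Symbol | Meaning |
|---|---|
| $M,n,T,J$ | Number of clusters, cluster size, last period, chain length |
| $H_t,\mu_t,S_t$ | State vector, its law, number treated |
| $\pi_\delta,\pi^\circ_\delta,\nu_t$ | CIPS policy, its trimmed version, policy in a chain |
| $W_t,D_t,\psi_t$ | Weight, adjusted mean change of the untreated, weighted mean |
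| $\bar q,v,\ell(\cdot)$ | Take-up, information and Fisher length along the CIPS path |
| $z,z_t$ | $\ell(\delta)$ and $\ell(\delta_t)$ |
| $\rho,U,T^*$ | Window radius, uncovered share, threshold |

## Appendix B. Proofs

In B.2–B.5, $C$ depends only on $(c,L,B)$, and a subscript indicates further dependence. We use Doob's maximal inequality and the standard inequalities of Efron–Stein, Hoeffding, Bernstein and Pinsker (see Boucheron et al., 2013).

### B.1 Proof of Proposition 1

On $\{A_{jt}=0\}$, no anticipation gives $Y_{jt}=Y_{jt}(\infty,G_{-j})$. Assumption 1.3 then gives
$$E[\Delta Y_{jt}\mid A_{jt}=0,H_{-j,t}=h,X]=\lambda_{jt}(X)+\theta_{jt}(h,X).\tag{3}$$
Condition on $(H_t,X)$ and change measure from $\mu_t$ to $\nu$. This yields
$$\psi_t(\nu)=\frac1n\sum_jE[\omega_j\lambda_{jt}]+\tau_t(\nu).$$
The first term does not depend on $\nu$. Also $\tau_t(\pi_0)=0$, because $\theta_{jt}(0,X)=0$. Summing the differences proves the identity in Remark 1. Under Assumption 2, $\tau_t(\nu)=\tau(\nu)$, and the proposition follows. ∎

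### B.2 Upper-bound lemmas

For $\delta\in(0,1]$, put $\beta=\log\delta$ and $z=\ell(\delta)$. Since $c\delta\le q_{j,\delta}\le\delta/c$ and $1-q_{j,\delta}\ge c$, we have $c^2\delta\le v\le\delta/c$. With $C_0=2c^{-3/2}$, it follows that
$$2c\sqrt\delta\le z\le2\sqrt{\delta/c},\qquad z/C_0\le\sqrt v\le1/2.\tag{4}$$
Differentiation gives $d\bar q/d\beta=v$ and $|dv/d\beta|\le v$. Hence
$$\frac{d\bar q}{dz}=\sqrt v,\qquad\Big|\frac{d\sqrt v}{dz}\Big|\le\frac12,\qquad\frac{d\beta}{dz}\le\frac{C_0}{z}.\tag{5}$$
Couple $\pi_\delta$ and $\pi_{\delta'}$ monotonically in each coordinate. By (P1),
$$|\tau(\pi_\delta)-\tau(\pi_{\delta'})|\le\frac1n\sum_k|q_{k,\delta}-q_{k,\delta'}|\sum_{j\ne k}I_{jk}\le L|\bar q(\delta)-\bar q(\delta')|.\tag{6}$$

Let $\mathcal N_r=\bigcup_{t=0}^T[z_t-r,z_t+r]$. This set has at most $(\ell+2r)/(2r)$ components. Therefore, for $r'>r$,
$$\operatorname{Leb}(\mathcal N_{r'}\setminus\mathcal N_r)\le(r'/r-1)(\ell+2r).\tag{7}$$

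Write $|a|=\sum_ja_j$. Let $\pi_\delta^\circ$ be $\pi_\delta$ conditioned on the event $\big||A|-n\bar q(\delta)\big|\le\sqrt{2nv(\delta)/c}$, and let $\pi_0^\circ=\pi_0$. By Chebyshev's inequality, the excluded event has probability at most $c/2$. Thus
$$\pi_\delta^\circ\le2\pi_\delta,\qquad\pi_\delta^\circ(A_j=0)\ge c/2.\tag{8}$$

**Lemma 1 (Size of the weights).** Let $t\ge1$, $\delta\in(0,1]$, $x=|z-z_t|$ and $b=C_0|\log(z/z_t)|$. Then
$$\log W_t(\pi_\delta^\circ)\le\log2+\tfrac12e^{2b}nx^2+e^{b/2}x\sqrt{2n/c},\qquad\log W_t(\pi_0)\le\frac{nz_t^2}{4c^3}.$$

*Proof.* Let $\beta_t=\log\delta_t$. By (5), $|\beta-\beta_t|\le b$. Between these two points, $v$ therefore stays within a factor $e^b$ of $v(\delta)$. Consequently $\sqrt{v(\delta)}\,|\beta-\beta_t|\le e^{b/2}x$.

The laws $\pi_\delta$ form an exponential family in $|a|$, so
$$\log\frac{\pi_\delta(a)}{\pi_{\delta_t}(a)}=(\beta-\beta_t)\{|a|-n\bar q(\delta)\}+\mathrm{KL}(\pi_\delta\|\pi_{\delta_t}).$$
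The log normalizing constant has second derivative $nv$. By Taylor's theorem, the divergence is at most $ne^bv(\delta)(\beta-\beta_t)^2/2$. The trimming and (8) give the first claim. For the second, use $-\sum_j\log(1-q_{jt})\le n\delta_t/c$ and (4). ∎

**Lemma 2 (One increment).**

(a) $|\tau(\pi^\circ_\delta)-\tau(\pi_\delta)|\le C/\sqrt n$.

(b) Let each of $\nu^-,\nu^+$ be a trimmed or untrimmed CIPS policy with $\delta\le1$, and suppose $W_t(\nu^\pm)\le V$. Put $\Delta=\tau(\nu^+)-\tau(\nu^-)$. There is an estimator $\hat\Delta$ with
$$E|\hat\Delta-\Delta|\le C(1+\sigma)\sqrt{\frac V{nM}}+\frac{8V}{M}|\Delta|.$$

*Proof.* Consider a function
$$F(a)=\frac1n\sum_jk_j(1-a_j)\phi_j(a_{-j}),$$
where $0\le k_j\le2/c$, $|\phi_j|\le2B$, and $\phi_j-\theta_j$ is constant. Switching one coordinate changes $F$ by at most $2(2B+L)/(cn)$. By the Efron–Stein inequality and (8),
$$E_\nu(F-E_{\pi_\delta}F)^2\le C/n\qquad\text{for }\nu\in\{\pi_\delta,\pi_\delta^\circ\}.\tag{9}$$

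(a) Take $k_j=1/\pi_\delta^\circ(A_j=0)$ and $\phi_j=\theta_j-E_{\pi_\delta}\theta_j$. The latter is bounded by $2B$, by (3) and (P2). Independence gives $E_{\pi_\delta}F=0$, while $E_{\pi_\delta^\circ}F=\tau(\pi_\delta^\circ)-\tau(\pi_\delta)$. Apply (9).

(b) Fix $\nu\in\{\nu^-,\nu^+\}$, and abbreviate $W_t(\nu),D_t(\nu),\psi_t(\nu)$ to $W,D,\psi$. By (3), $E[D\mid A_t]$ has the form of $F$. By (P3), $\operatorname{Var}(D\mid A_t)\le C\sigma^2/n$. Hence
$$E[W^2(D-\psi)^2]\le V\,E[W(D-\psi)^2]\le CV(1+\sigma^2)/n.$$

Let bars denote averages over clusters, and put $\hat\psi=\overline{WD}/\overline W$. If $\overline W\ge1/2$, then $|\hat\psi-\psi|\le2|\overline{W(D-\psi)}|$. The last average has mean zero, so its mean absolute value is at most $C(1+\sigma)\sqrt{V/(nM)}$. Also $P(\overline W<1/2)\le4V/M$ by Chebyshev's inequality.

Set $\hat\Delta=\hat\psi^+-\hat\psi^-$ if both average weights are at least $1/2$, and $\hat\Delta=0$ otherwise. Since $\Delta=\psi^+-\psi^-$ by Proposition 1, the bound follows. ∎

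### B.3 Lower-bound lemmas

The number of periods may be far larger than $M$, so a union bound over periods is too weak. The following bounds do not depend on $T$.

**Lemma 3 (Maximal inequality).** For all $y>0$,
$$P\Big(\max_t|S_t/n-\bar q(\delta_t)|\ge y\Big)\le Ce^{-ny^2/C}.$$
For $\alpha\in(0,1]$ and $0<y\le\alpha^2/2$,
$$P\Big(\exists t:\ |S_t/n-\bar q(\delta_t)|\ge y\{\sqrt{v(\delta_t)}+\alpha\}\Big)\le C_\alpha e^{-ny^2/2}.$$

*Proof.* The processes $\xi_{jt}=1-(1-A_{jt})/(1-q_{jt})$ are independent mean-zero martingales in $t$, bounded by $1/c$. Put $N_t(u)=\sum_j(1-q_{j,u})\xi_{jt}$, so that $N_t(\delta_t)=S_t-n\bar q(\delta_t)$.

Consider a block of periods with $\delta_t\in[a,b]$, whose last period has $\delta_t=b$. On this block,
$$|N_t(\delta_t)|\le|N_t(b)|+\Gamma_t,\qquad\Gamma_t=\int_a^b|\partial_uN_t(u)|\,du.$$
The martingale $N_t(b)$ ends at a centered Bernoulli sum with variance $nv(b)$. Doob's inequality with Bernstein's moment generating bound gives
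$$P\Big(\max_t|N_t(b)|\ge x\Big)\le2\exp\Big[-\frac{x^2}{2\{nv(b)+x/3\}}\Big].\tag{10}$$
Hoeffding's bound gives $2e^{-2x^2/n}$ for the same probability.

The process $\Gamma_t$ is a submartingale. Since $|\partial_uq_{j,u}|\le1/c$, the variable $\partial_uN_t(u)$ is a sum of independent centered terms bounded by $c^{-2}$. Jensen's inequality in $u$ and Hoeffding's lemma give, for $\lambda>0$,
$$Ee^{\lambda\Gamma_t}\le2\exp\{n\lambda^2(b-a)^2/(2c^4)\}.$$
By Doob's inequality,
$$P\Big(\max_t\Gamma_t\ge x\Big)\le2\exp\Big[-\frac{c^4x^2}{2n(b-a)^2}\Big].\tag{11}$$
Using the single block $[0,1]$ proves the first claim.

For the second, split the periods into at most $C_\alpha$ blocks with $b-a\le c^2\alpha^2/16$. Since $|dv/d\delta|\le1/c$, the function $\sqrt v$ varies by at most $\alpha/4$ on each block. Take $x=ny\{\sqrt{v(b)}+\alpha/2\}$ in (10) and $x=ny\alpha/4$ in (11). For $y\le\alpha^2/2$, each bound is at most $2e^{-ny^2/2}$. Summing over blocks finishes the proof. ∎

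For a measurable set $Q\subset[0,1]$, define
$$f(x)=L\operatorname{Leb}([0,x]\cap Q),\qquad r_t=f(S_t/n)-f(\bar q(\delta_t)),\qquad\mathcal I=\frac{Mn}{\sigma^2}E\max_tr_t^2.$$
Let $\tau_f(\delta)=n^{-1}\sum_jE_{\pi_\delta}f(|A_{-j}|/n)$. Since $f$ is $L$-Lipschitz,
$$|\tau_f(\delta)-f(\bar q(\delta))|\le2L/\sqrt n.\tag{12}$$

**Lemma 4 (Two-point bound).** For every $\zeta\in(0,1]$,
$$R(\delta)\ge\zeta\,\tau_f(\delta)\,(1-\zeta\sqrt{\mathcal I}).$$
In particular, $R(\delta)\ge\frac14\tau_f(\delta)\min\{1,\mathcal I^{-1/2}\}$.

*Proof.* In each cluster draw $\xi\sim\mathcal N(0,1)$ independently of $G$. Let $\|r\|=\max_t|r_t|$ and $e_t=\sigma n^{-1/2}\xi r_t/\|r\|$, with $0/0=0$. Define laws $P_+$ and $P_-$ by
$$Y_{jt}(g)=\pm\zeta\Big\{f\Big(\frac1n\sum_k1\{g_k\le t\}\Big)-f(\bar q(\delta_t))\Big\}+e_t.$$
The disturbance $e_t$ is a function of $(G,\xi)$ and does not vary with the intervention $g$. It has mean zero given $G$, and $Y_{j0}=0$. Assumptions 1 and 2 therefore hold, with
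$$\theta_j(a_{-j})=\pm\zeta f(|a_{-j}|/n),\qquad \lambda_{jt}=\mp\zeta f(\bar q(\delta_t)).$$

Condition (P1) holds because $I_{jk}\le L/n$, and (P2) holds because $B\ge L$. The covariance matrix in (P3) is $\operatorname{Var}(e_t\mid A_t)\mathbf 1\mathbf 1^\top$, whose norm is at most $\sigma^2$. So $P_\pm\in\mathcal P$, with targets $\pm\zeta\tau_f(\delta)$.

Given $G$, all observed outcomes are zero if $r=0$. Otherwise they equal $r_t$ times a single normal variable with mean $\pm\zeta$ and variance $\sigma^2/(n\|r\|^2)$. The divergence between the two samples is thus $2\zeta^2\mathcal I$. By Pinsker's inequality, their total variation distance $\mathrm{TV}$ is at most $\zeta\sqrt{\mathcal I}$.

Integrating the triangle inequality against the smaller of the two densities shows that the two risks of any estimator sum to at least $2\zeta\tau_f(\delta)(1-\mathrm{TV})$. This proves the first claim. For the second, take $\zeta=\min\{1,(4\mathcal I)^{-1/2}\}$. ∎

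We now choose $f$ to be flat near every period's expected take-up.

**Lemma 5 (A hidden staircase).** Fix $\eta\in(0,c/2)$. Let $Q$ be the image of $[\eta,\ell]\setminus\mathcal N_w$ under the map $z\mapsto\bar q$. If $w\le w_0(\eta,c)$, then
$$\mathcal I\le C_\eta\,\sigma^{-2}M\exp\{-(1-\eta)^3nw^2/2\}.$$

*Proof.* Put $\alpha=\eta^2/(4C_0)$ and $w_0=\alpha^2/2$. If $r_t\ne0$, some point of $Q$ lies between $\bar q(\delta_t)$ and $S_t/n$. We claim that this forces
$$|S_t/n-\bar q(\delta_t)|\ge(1-\eta)w\{\sqrt{v(\delta_t)}+\alpha\}.\tag{13}$$

If $z_t\ge\eta/2$, then (5) bounds the left side below by $w\{\sqrt{v(\delta_t)}-w/2\}$. By (4), $\eta\sqrt{v(\delta_t)}\ge2\alpha$, and (13) follows. If $z_t<\eta/2$, the left side is at least $\int_{\eta/2}^\eta\sqrt v\,dz\ge\alpha\ge w$, which again gives (13).

Lemma 3 now yields
$$P(r\ne0)\le C_\eta\exp\{-(1-\eta)^2nw^2/2\}.$$
By the first part of Lemma 3, each moment of $\sqrt n\|r\|$ is bounded uniformly in $n$ and $T$. Hölder's inequality gives $nE\|r\|^2\le C_\eta P(r\ne0)^{1-\eta}$. ∎

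### B.4 Proof of Theorem 1

Fix $\eta\in(0,c/2)$, and note that $\rho\to0$. All remainders below are uniform in the sense of the theorem.

**Step 1: lower bound.** Apply Lemma 5 with $w=(1-\eta)^{-2}\rho$. Then
$$\mathcal I\le C_\eta\sigma^{-2}M^{1-1/(1-\eta)}\to0.$$
By (7) and $d\bar q/dz\le1/2$, we have $f(\bar q(\delta))\ge LU(\delta)-C\eta$. Lemma 4 with $\zeta=1$, together with (12), gives
$$R(\delta)\ge LU(\delta)-C\eta-o(1).$$

**Step 2: an estimator.** Let $\rho'=(1-\eta)\rho$ and $\mathcal C=[\eta,\ell(\delta)]\cap\mathcal N_{\rho'}$. Choose a minimal family of the intervals $[z_t-\rho',z_t+\rho']$ with union $\mathcal N_{\rho'}$, and order it by centers. By minimality, intervals two places apart are disjoint, so the family has at most $C/\rho$ members.

It follows that $\mathcal C$ is a union of at most $C/\rho$ intervals with disjoint interiors. Each lies within $\rho'$ of a single $z_t$, and eventually that $z_t$ is at least $\eta/2$. For each interval, apply Lemma 2(b) in the corresponding period to the trimmed policies at its endpoints. Let $\hat\tau$ be the sum of these estimates.

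**Step 3: its risk.** In Lemma 1 we have $x\le\rho'$ and $b=O(\rho/\eta)=o(1)$. We may therefore take $V=M^{(1-\eta)^2+o(1)}$, so that $V/M\to0$.

By Lemma 2(a), the total error from trimming is at most $C/(\rho\sqrt n)=O(1/\sqrt{\log M})$. Together with (6), this also shows that $\sum|\Delta|$ is bounded. By Lemma 2(b), the total estimation error is at most
$$\frac{C(1+\sigma)}{\rho\sqrt n}\sqrt{\frac VM}+\frac{CV}M=o(1).$$
By (6) and (7), the increments of $\tau$ over $[0,\ell(\delta)]\setminus\mathcal C$ sum to at most $LU(\delta)+C\eta$ in absolute value. Hence
$$R(\delta)\le LU(\delta)+C\eta+o(1).$$
Letting $\eta\downarrow0$ proves the theorem. ∎

For the first claim of Remark 1, set all outcomes before period $T$ to zero. In period $T$, use the construction of Step 1 for the one-period schedule. The earlier adoption dates carry no information about the sign, so the lower bound is $L\bar q(\delta)-o(1)$. The estimator zero attains it, by (6).

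### B.5 Proof of Theorem 2

**(i)** Under equal spacing, the uncovered part of $[0,\ell]$ has length $\ell(1-T/T^*)_+$. Theorem 1 then gives sufficiency.

For any schedule, the uncovered length is at least $\ell(1-T/T^*)-\rho$. By (4) and (5), a subset of $[0,\ell]$ of length $x$ has $\bar q$-measure at least $x^2/(2C_0)$. If $\liminf T/T^*<1$, Theorem 1 therefore keeps $R^*_T$ bounded away from zero along a subsequence.

**A common upper bound.** Given a schedule, take $\nu_1=\pi_0$ and $\nu_{T+1}=\pi_1$. For $2\le t\le T$, let $\nu_t$ be the trimmed policy at $z=(z_{t-1}+z_t)/2$. Suppose $T\le2\sqrt n$ and all weights in this chain are at most $V$. By (6) and Lemma 2(a), the absolute increments sum to at most $C$. Summing Lemma 2(b) and using (2),
$$R(1)\le C(1+\sigma)\sqrt{V/M}+CV/M.\tag{14}$$
There is no trimming bias, because every intermediate policy cancels exactly.

**(ii), upper bound.** Eventually $T\le2\sqrt n$. Fix a small $\eta>0$. On the $z$ scale, let the first $T_1=\lceil\eta T\rceil$ steps have length $\eta\ell/T$, and let the remaining steps have equal length. Note that
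$$\frac{n\ell^2}{8T^2}=\{\kappa^{-2}+o(1)\}\log M.$$

For policies within the first $T_1$ steps, either the policy is $\pi_0$ or the ratio $z/z_t$ in Lemma 1 lies in $[3/4,3/2]$. Their log weights are thus at most $\{C\eta^2+o(1)\}\log M$.

For the other intermediate policies, both $z$ and $z_t$ are at least $\eta^2\ell$. Hence $b=o(1)$ and $x\le\ell/\{2(T-T_1)\}$. Their log weights are at most $\{\kappa^{-2}(1-\eta)^{-2}+o(1)\}\log M$. The final weight $W_T(\pi_1)$ equals one.

For small $\eta$ the second bound dominates and is below $\log M$. Apply (14) and let $\eta\downarrow0$.

**(ii), lower bound.** For any schedule, apply Lemma 5 with $w=(\ell-2\eta)/(2T)$, which tends to zero. Eventually $[\eta,\ell]\setminus\mathcal N_w$ has length at least $\eta$. By (4), (5) and (12), $\tau_f(1)\ge L\eta^2/C_0-o(1)$. Since $\ell\ge2c$,
$$\mathcal I\le M^{1-(1-\eta)^3(1-\eta/c)^2\kappa^{-2}+o(1)},$$
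uniformly over schedules. Apply the second bound of Lemma 4 and let $\eta\downarrow0$.

**(iii)** Use $\lceil\sqrt n\rceil$ equally spaced periods and ignore any others. Lemma 1 gives $V\le C$, and (14) gives the upper bound.

For the lower bound take $Q=[0,1]$. Then $\tau_f(1)=L\bar q(1)(n-1)/n\ge Lc/2$, and Lemma 3 gives $\mathcal I\le CM/\sigma^2$. Apply Lemma 4. ∎

### B.6 Proof of Theorem 3

Here $C$ depends only on $K$. Until Step 4, fix a period and a sign, and suppress both.

**Step 1: the product weights.** Let $\tilde w_j=\hat w_j/E\hat w_j$ and $d_j=\tilde w_j-w_j$. Since $|E\hat w_j-1|\le\|\hat w_j-w_j\|_2\le1/2$,
$$\tilde w_j\le2K,\qquad Ed_j=0,\qquad\sum_jEd_j^2\le C\varepsilon^2.$$
For $u\in[0,1]$, the variables $w_j(u)=w_j+ud_j$ are independent, have mean one, and lie in $[0,2K]$. Their variances sum to at most $C$. Taylor's theorem gives $Ew_j(u)^8\le1+C\operatorname{Var}w_j(u)$. Hence $W(u)=\prod_jw_j(u)$ satisfies $\|W(u)\|_8\le C$.

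Expand the square of $W'(u)=\sum_jd_j\prod_{k\ne j}w_k(u)$. Using independence and $Ew_k(u)^2\ge1$,
$$EW'(u)^2\le EW(u)^2\Big[\sum_jEd_j^2+\Big(\sum_j\big|E\,d_j\{w_j(u)-1\}\big|\Big)^2\Big]\le C\varepsilon^2,$$
where the last step is the Cauchy–Schwarz inequality. Write $W=W(0)$ and $\tilde W=W(1)=\hat W/E\hat W$. Integrating over $u$,
$$\|W\|_8+\|\tilde W\|_8\le C,\qquad\|\tilde W-W\|_2\le C\varepsilon.\tag{15}$$

**Step 2: the bias.** Let $D$ be $\hat D$ evaluated at the true nuisances. It equals $D_t(\nu)$ for the relevant policy. Put $\psi=E[WD]$ and $\tilde\psi=E[\tilde W\hat D]$. Write $D=D^0+D^1$, where
$$D^0=\frac1n\sum_{j:A_j=0}b_j\Delta Y_j,\qquad D^1=\frac1n\sum_{j:A_j=0}b_j(w_j^{-1}-1)\Delta Y_j,$$
and split $\hat D$ in the same way. Assumption 3 and the Cauchy–Schwarz inequality give
$$\|D^1\|_2\le\frac Cn\sum_j\|w_j-1\|_2\le\frac C{\sqrt n},$$
$$\|\hat D^1-D^1\|_2\le\frac Cn\sum_j\big(\varepsilon\|w_j-1\|_2+\|\hat w_j-w_j\|_2\big)\le\frac{C\varepsilon}{\sqrt n}.$$
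By (15) and $s\ge n^{-1/2}$, it follows that $|E[\tilde W\hat D^1]-E[WD^1]|\le Cs\varepsilon$. Next,
$$E[\tilde W\hat D^0]-E[WD^0]=E[\hat D^0-D^0]+\operatorname{Cov}(\tilde W-W,\hat D^0)+\operatorname{Cov}(W,\hat D^0-D^0).$$
Both covariances are at most $Cs\varepsilon$ in absolute value, by (15) and Assumption 3.2. The first term is the same for both signs and cancels in their difference. Therefore
$$|(\tilde\psi^+-\tilde\psi^-)-(\psi^+-\psi^-)|\le Cs\varepsilon.\tag{16}$$

**Step 3: linearization.** Assumption 3.2 gives $\|\hat D-E\hat D\|_8\le Cs$. Also $|\tilde\psi-E\hat D|=|\operatorname{Cov}(\tilde W,\hat D)|\le Cs$. Hence $\varphi=\tilde W(\hat D-\tilde\psi)$ has mean zero and $\|\varphi\|_4\le Cs$.

Let $\bar W$ and $\bar\varphi$ be the sample means of $\tilde W$ and $\varphi$. Put $Z=\max_i|\hat D_i-\tilde\psi|$ and $\mathcal B=\{\bar W<1/2\}$. Then $\|Z\|_2\le Cs\sqrt M$. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and a Chernoff bound give
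$$P(\mathcal B)\le\exp\{-M/(8E\tilde W^2)\}\le e^{-M/C}.$$
Off $\mathcal B$, $\hat\psi-\tilde\psi=\bar\varphi/\bar W$. On $\mathcal B$, $|\hat\psi-\tilde\psi|\le Z$ and $2|\bar W-1|\ge1$. In both cases,
$$|\hat\psi-\tilde\psi-\bar\varphi|\le2|\bar\varphi|\,|\bar W-1|+Z1_{\mathcal B}.$$
The Cauchy–Schwarz inequality yields
$$E|\hat\psi-\tilde\psi-\bar\varphi|\le Cs/M.\tag{17}$$

Let $\hat\varphi_i=\Omega_i(\hat D_i-\hat\psi)$, and let $\|\cdot\|_M$ be the empirical $L_2$ norm. Off $\mathcal B$,
$$\hat\varphi_i-\varphi_i=\varphi_i(\bar W^{-1}-1)-\tilde W_i\bar\varphi/\bar W^2.$$
On $\mathcal B$, $\|\hat\varphi\|_M\le2\sqrt MZ$. Thus
$$\|\hat\varphi-\varphi\|_M\le2|\bar W-1|\,\|\varphi\|_M+4|\bar\varphi|\,\|\tilde W\|_M+2\sqrt MZ1_{\mathcal B},$$
and so
$$E\|\hat\varphi-\varphi\|_M\le Cs/\sqrt M.\tag{18}$$

**Step 4: aggregation.** We have $\Phi=\sum_t(\varphi_t^+-\varphi_t^-)$, so $E\Phi=0$ and $\|\Phi\|_4\le CJs$. By (2), (16) and (17),
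$$E|\hat\tau-\tau(\nu_{J+1})-\bar\Phi|\le CJs\,(M^{-1}+\varepsilon).$$
Since $E|\bar\Phi|\le CJs/\sqrt M$, the risk bound follows.

Under the additional conditions, the displayed remainder is $o(\sqrt{\operatorname{Var}\Phi/M})$, and $\Phi/\sqrt{\operatorname{Var}\Phi}$ has a bounded fourth moment. Lyapunov's theorem gives asymptotic normality of the standardized $\bar\Phi$. Chebyshev's inequality gives $\|\Phi\|_M^2/\operatorname{Var}\Phi\to_p1$. Summing (18) gives $E\|\hat\Phi-\Phi\|_M\le CJs/\sqrt M$, so $\hat V/\operatorname{Var}\Phi\to_p1$. Slutsky's theorem completes the proof. ∎

### B.7 Proof of Proposition 2

Suppress $j$, and let $C$ depend on $(K_0,d)$. We have $q_t\ge t^{d+1}T^{-d-1}/C$. In particular $q_T\ge1/C$, so $b_t\le C$. For the stated chain $w_t^+=1$, and $w_t^-=1+p_t/(1-q_t)\in[1,C]$ on untreated units.

With the static state, $w_t^-=q_{t-1}/q_t\le1$ on treated units, and
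$$E[(w_t^--1)^2\mid X]=\frac{p_t^2}{q_t(1-q_t)}\le Ct^{d-1}T^{-d-1}\le CT^{-2}.$$
A final policy with propensities in $[q_{J-1},q_J]$ has a ratio $w_J^+$ between $w_J^-$ and $1$. It therefore satisfies the same bounds.

With the dynamic state, a unit that adopted at $g\le t$ has $w_t^-=p_{g-1}/p_g\le C$, where $p_0=0$. The assumptions give $|p_g-p_{g-1}|\le Cp_g/g$. Since $d>1$,
$$E[(w_t^--1)^2\mid X]=\frac{p_t^2}{1-q_t}+\sum_{g\le t}\frac{(p_g-p_{g-1})^2}{p_g}\le CT^{-2}+CT^{-d-1}\sum_{g\le T}g^{d-2}\le CT^{-2}.$$
In both cases, summing over units gives at most $Cn/T^2\le C$. ∎
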